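# A short proof of convergence for progressive hedging in monotone stochastic variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Rockafellar and Sun proved that progressive hedging converges for a multistage stochastic variational inequality with finitely many scenarios, closed convex constraint sets and continuous monotone mappings, provided that the problem has a solution in extensive form. They also showed that the rate is linear when the sets are polyhedral and the mappings are affine. A short direct proof of that theorem is given here. The linear rate holds at every iteration, with a factor that may depend on the starting point, and is obtained by repeating the convergence argument on magnified errors. The key fact needed about a polyhedron is that it has finitely many normal cones. The proof uses no error bound, no maximal monotonicity and no piecewise affine description of the iteration.

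## 1 Introduction

Progressive hedging attacks a multistage problem under uncertainty by treating each scenario separately and then reconciling the answers through averaging and an adjustment of prices. Rockafellar and Wets devised it for convex stochastic programming [1]. After they had given stochastic variational inequalities a multistage formulation [2], Rockafellar and Sun [3] carried the method over to the monotone problems in that class. Our aim is a proof of the main result, [3, Theorem 2], that stays short when all its ingredients are written out.

The proof in [3] identifies the method with the proximal point algorithm [4], applied to a rescaled partial inverse in the sense of Spingarn [5], and then appeals to the theory of that algorithm. Douglas–Rachford splitting provides an equivalent route, cf. [6, 7]. Either way, convergence comes down to firm nonexpansiveness and a cluster point argument. We keep that classical reasoning, carrying it out directly in the variables of the algorithm.

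The real work lies in the linear rate, which is usually derived from an error bound. The graph of the underlying mapping is first decomposed into finitely many polyhedra. Robinson's theorem [8], which rests on Hoffman's inequality [9], then bounds the distance to the solution set by a residual. This yields a rate for that distance, as in Luque [10], and further estimates transfer it to the distance from the limit. Rockafellar [11] and van Treek, Peña, Vera and Zuluaga [12] give modern treatments. Recent work on inexact progressive hedging also obtains its rate from an error bound [13].

The closest precedent for our approach is a theorem of Lins [14, Theorem 4.2], to whom we owe the idea that homogeneity and compactness can replace an error bound. For a nonexpansive piecewise affine mapping in finite dimensions, he shows that a convergent orbit eventually contracts over blocks of $m$ iterations, for some $m$. His proof establishes that the set of points attracted to the limit is closed and then applies a covering argument to it. To use the result here, one would also have to prove that the iteration mapping is piecewise affine, and afterward pass from blocks to single iterations.

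We dispense with all of these steps. Homogeneity is needed only along the generated sequence, where it follows from the pigeonhole principle. One limit of normalized errors then gives the rate for single iterations. Such limits have been studied for their own sake in [11] and by Bauschke, Krishan Lal and Wang [15], but no results from those papers are required.

The setting is that of [3]. There is a finite set $\Xi$ of scenarios $\xi=(\xi_1,\ldots,\xi_N)$ with probabilities $p(\xi)>0$. The functions $x:\Xi\to\mathbb R^n=\mathbb R^{n_1}\times\cdots\times\mathbb R^{n_N}$ form a finite-dimensional space $\mathcal L$ with inner product

$$\langle x,w\rangle=\sum_{\xi\in\Xi}p(\xi)\,x(\xi)\cdot w(\xi). \tag{1.1}$$

Let $\mathcal N$ be the subspace of nonanticipative functions, those whose $k$th component depends only on $\xi_1,\ldots,\xi_{k-1}$, and let $\mathcal M=\mathcal N^\perp$. The orthogonal projections onto these subspaces are $P_{\mathcal N}$ and $P_{\mathcal M}$.

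We assume throughout that, for each $\xi$, the set $C(\xi)\subset\mathbb R^n$ is nonempty, closed and convex, and the mapping $F(\cdot,\xi):\mathbb R^n\to\mathbb R^n$ is continuous and monotone on $C(\xi)$. Put

$$\mathcal C=\{x\in\mathcal L\mid x(\xi)\in C(\xi)\text{ for all }\xi\},\qquad \mathcal F(x)(\xi)=F(x(\xi),\xi).$$

The normal cone to $\mathcal C$ is defined by

$$v\in N_{\mathcal C}(u)\iff u\in\mathcal C\ \text{ and }\ \langle v,c-u\rangle\le0\ \text{ for all }c\in\mathcal C. \tag{1.2}$$

Since $\mathcal C$ is a product and $p(\xi)>0$, this is the same as having $v(\xi)\in N_{C(\xi)}(u(\xi))$ for every $\xi$. Adding two instances of (1.2) shows that $N_{\mathcal C}$ is monotone, and therefore so is $\mathcal F+N_{\mathcal C}$.

The problem in *extensive form* is to find

$$x\in\mathcal N\ \text{ and }\ w\in\mathcal M\ \text{ with }\ -w\in[\mathcal F+N_{\mathcal C}](x). \tag{1.3}$$

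We call such an $(x,w)$ a *solution pair*. Its first component also solves the basic form $-\mathcal F(x)\in N_{\mathcal C\cap\mathcal N}(x)$, because $w$ is orthogonal to $c-x$ for all $c\in\mathcal C\cap\mathcal N$. Condition (1.3) is (1.15) in [3]. It includes the gradient case, numbered (1.10) there, to which the printed statement of [3, Theorem 2] refers.

## 2 Progressive hedging and its convergence

Fix $r>0$. The iterates are pairs $z=(x,w)$ in the space $\mathcal Z=\mathcal N\times\mathcal M$, which we equip with the Euclidean norm given by

$$\|z\|_r^2=\|x\|^2+r^{-2}\|w\|^2.$$

**Progressive hedging algorithm.** Given $z^\nu=(x^\nu,w^\nu)\in\mathcal Z$, compute $\hat x^\nu\in\mathcal L$, one scenario at a time, from

$$r(x^\nu-\hat x^\nu)-w^\nu\in[\mathcal F+N_{\mathcal C}](\hat x^\nu). \tag{2.1}$$

Then define $z^{\nu+1}=(x^{\nu+1},w^{\nu+1})$ by

$$x^{\nu+1}=P_{\mathcal N}\hat x^\nu,\qquad w^{\nu+1}=w^\nu+rP_{\mathcal M}\hat x^\nu. \tag{2.2}$$

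The subproblems in (2.1) are strongly monotone and thus uniquely solvable. This standard fact is part of the statement of the algorithm in [3], and its proof is recalled in a note at the end of this section. We may therefore write $z^{\nu+1}=S(z^\nu)$ for a mapping $S:\mathcal Z\to\mathcal Z$. The next theorem collects the classical properties of $S$, cf. [4, 5] and [3, (2.10)].

**Theorem 1** (a single iteration) *For $z=(x,w)$ and $z^+=(x^+,w^+)$ in $\mathcal Z$, one has $z^+=S(z)$ if and only if*

$$r(x-x^+)-w^+\in[\mathcal F+N_{\mathcal C}]\big(x^++r^{-1}(w^+-w)\big). \tag{2.3}$$

*The fixed points of $S$ are the solution pairs, and for all $z,z'\in\mathcal Z$,*

$$\|S(z)-S(z')\|_r^2+\|(z-S(z))-(z'-S(z'))\|_r^2\le\|z-z'\|_r^2. \tag{2.4}$$

*Proof* Because $x^+\in\mathcal N$ and $w^+-w\in\mathcal M$, the updates (2.2) say exactly that $\hat x=x^++r^{-1}(w^+-w)$. Substitution in (2.1) gives (2.3), which reduces to (1.3) when $z^+=z$.

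Let $(a,b)=S(z)-S(z')$ and $(g,h)=(z-S(z))-(z'-S(z'))$. Apply monotonicity to the inclusions (2.3) for $z$ and $z'$. Since $a,g\in\mathcal N$ and $b,h\in\mathcal M$, we get

$$0\le r^{-1}\langle rg-b,\ a-r^{-1}h\rangle=\langle g,a\rangle+r^{-2}\langle h,b\rangle .$$

The right side is the inner product of $(a,b)$ and $(g,h)$ in $\mathcal Z$. These two elements add up to $z-z'$, so (2.4) follows. □

Polyhedrality will enter only through the following observation. It is a weak form of the known local conic structure of the graph of $N_{\mathcal C}$ (see the reduction lemma in [16, Sect. 2E]), and in this form it takes only a few lines to prove.

**Lemma** (segments of normals) *Let $\mathcal C$ be polyhedral, and let $(u^\nu,v^\nu)\to(\bar u,\bar v)$ with $v^\nu\in N_{\mathcal C}(u^\nu)$. Then for all large $\nu$, the segment from $(\bar u,\bar v)$ to $(u^\nu,v^\nu)$ lies in the graph of $N_{\mathcal C}$.*

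*Proof* Describe $\mathcal C$ by finitely many linear inequalities. The feasible directions at $u\in\mathcal C$, and hence the cone $N_{\mathcal C}(u)$, depend only on which inequalities are active at $u$. There are thus finitely many normal cones. So for all large $\nu$ we have $N_{\mathcal C}(u^\mu)=N_{\mathcal C}(u^\nu)$ for infinitely many $\mu$.

Fix such a $\nu$ and any $c\in\mathcal C$. For those $\mu$, the inequality $\langle v,c-u\rangle\le0$ holds whenever $u\in\{u^\mu,u^\nu\}$ and $v\in\{v^\mu,v^\nu\}$. Letting $\mu\to\infty$, we obtain it whenever $u\in\{\bar u,u^\nu\}$ and $v\in\{\bar v,v^\nu\}$. Its left side is affine in $u$ and in $v$ separately, so it holds for all $u\in[\bar u,u^\nu]\subset\mathcal C$ and $v\in[\bar v,v^\nu]$. □

We can now prove the theorem of Rockafellar and Sun.

**Theorem 2** (convergence and linear rate) *Under the assumptions of Sect. 1, suppose that (1.3) has a solution. For any $r>0$ and any starting point $z^1\in\mathcal Z$, the iterates $z^\nu=(x^\nu,w^\nu)$ converge to a solution pair $\bar z=(\bar x,\bar w)$. The quantities*

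$$\|z^\nu-\bar z\|_r^2=\|x^\nu-\bar x\|^2+r^{-2}\|w^\nu-\bar w\|^2$$

*decrease to zero, strictly as long as they are positive. If in addition every $C(\xi)$ is polyhedral and every $F(\cdot,\xi)$ is affine, there is a $\theta\in(0,1)$, which may depend on $z^1$, such that*

$$\|z^{\nu+1}-\bar z\|_r^2\le\theta\,\|z^\nu-\bar z\|_r^2\quad\text{for all }\nu. \tag{2.5}$$

*Proof* **Convergence.** For any solution pair $z^*$, inequality (2.4) gives

$$\|z^{\nu+1}-z^*\|_r^2+\|z^{\nu+1}-z^\nu\|_r^2\le\|z^\nu-z^*\|_r^2. \tag{2.6}$$

Hence the sequence is bounded and $S(z^\nu)-z^\nu\to0$. Let $\bar z$ be a cluster point. Since $S$ is continuous by (2.4), $\bar z$ is a fixed point, and we may take $z^*=\bar z$ in (2.6). The errors $e^\nu=z^\nu-\bar z$ are then nonincreasing in norm and have a subsequence tending to $0$, so $e^\nu\to0$. The decrease is strict unless $z^{\nu+1}=z^\nu$, in which case the sequence is constant from then on and $e^\nu=0$.

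**Magnification.** Now let $\mathcal C$ be polyhedral and $\mathcal F$ affine. Condition (2.3) reads $v\in N_{\mathcal C}(u)$, where

$$u=x^++r^{-1}(w^+-w),\qquad v=r(x-x^+)-w^+-\mathcal F(u)$$

are affine functions of $(z,z^+)$. It holds at the points $(z^\nu,z^{\nu+1})$, which converge to $(\bar z,\bar z)$. By the lemma, for all $\nu$ from some $\nu_0$ on, it holds along the whole segment from $(\bar z,\bar z)$ to $(z^\nu,z^{\nu+1})$. In other words,

$$S(\bar z+te^\nu)=\bar z+te^{\nu+1}\quad\text{for }t\in[0,1],\ \nu\ge\nu_0 .$$

Applying (2.4) to $\bar z+se^\nu$ and $\bar z+te^\mu$, we find that

$$\|se^{\nu+1}-te^{\mu+1}\|_r\le\|se^\nu-te^\mu\|_r\quad\text{for }\mu,\nu\ge\nu_0 \tag{2.7}$$

when $s,t\in[0,1]$. Both sides are positively homogeneous in $(s,t)$, so (2.7) holds for all $s,t\ge0$.

**Linear rate.** Suppose that no $\theta\in(0,1)$ satisfies (2.5). Every ratio $\|e^{\mu+1}\|_r/\|e^\mu\|_r$ with $e^\mu\ne0$ is less than $1$, so these ratios must tend to $1$ along an infinite index set $J$. By compactness, we can arrange that $e^\mu/\|e^\mu\|_r$ converges along $J$ to a unit vector $d$. From (2.6),

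$$\frac{\|e^{\mu+1}-e^\mu\|_r^2}{\|e^\mu\|_r^2}\le1-\frac{\|e^{\mu+1}\|_r^2}{\|e^\mu\|_r^2}\to0\quad\text{along }J,$$

so $e^{\mu+1}/\|e^\mu\|_r\to d$ as well. Take $t=1/\|e^\mu\|_r$ in (2.7) and let $\mu\to\infty$ in $J$ to get

$$\|se^{\nu+1}-d\|_r\le\|se^\nu-d\|_r\quad\text{for all }s\ge0,\ \nu\ge\nu_0 .$$

For each fixed $s$, the numbers $\|se^\nu-d\|_r$ are thus nonincreasing from $\nu_0$ on, with limit $\|d\|_r=1$. Therefore

$$\|se^\nu-d\|_r\ge1\quad\text{for all }s\ge0,\ \nu\ge\nu_0 .$$

But with $s=1/\|e^\nu\|_r$ the left side tends to $0$ along $J$, a contradiction. □

Convergence and the linear rate have the same explanation. A limit of nearly stationary iterates is a point from which the sequence can never move farther away. Slow progress would produce such a point $d$ for the magnified errors, and they could then not tend to $0$.

The proximal point interpretation in [3, Theorem 1] was not needed, but it can be read off from (2.3). Let $T$ be the partial inverse, whose graph is obtained from that of $\mathcal F+N_{\mathcal C}$ by exchanging the $\mathcal M$-components of argument and value. Put $A=P_{\mathcal N}+rP_{\mathcal M}$, and identify $z$ with $y=x-r^{-1}w\in\mathcal L$. Then

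$$Ay^+=x^+-w^+,\qquad rA^{-1}(y-y^+)=r(x-x^+)+r^{-1}(w^+-w),$$

so (2.3) says that $y\in(I+r^{-1}ATA)(y^+)$. This is the proximal point iteration for $ATA$.

*Note on the subproblems.* For completeness, here is the usual argument that (2.1) has a unique solution. Fix $\xi$, and let $K=C(\xi)$ and $G(u)=F(u,\xi)+w^\nu(\xi)+r[u-x^\nu(\xi)]$. Choose $a\in K$ and a closed ball $B$ around $a$ of radius greater than $|G(a)|/r$. By Brouwer's theorem, the continuous self-mapping $u\mapsto P_{K\cap B}(u-G(u))$ of the compact convex set $K\cap B$ has a fixed point $u$. This means that $G(u)\cdot(c-u)\ge0$ for all $c\in K\cap B$. Taking $c=a$ gives

$$r|u-a|^2\le(G(u)-G(a))\cdot(u-a)\le|G(a)|\,|u-a|.$$

Thus $u$ is interior to $B$, and by convexity the inequality $G(u)\cdot(c-u)\ge0$ extends to all $c\in K$. Two solutions $u,u'$ coincide because $r|u-u'|^2\le(G(u)-G(u'))\cdot(u-u')\le0$.

## 3 Application to linear complementarity

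Take $C(\xi)=\mathbb R^n_+$ and $F(u,\xi)=M(\xi)u+b(\xi)$. Problem (1.3) then asks for $x\in\mathcal N$ and $w\in\mathcal M$ such that

$$0\le x(\xi)\ \perp\ M(\xi)x(\xi)+b(\xi)+w(\xi)\ge0\quad\text{for all }\xi\in\Xi. \tag{3.1}$$

We recover the rate estimate (3.8) of [3, Theorem 3].

**Theorem 3** (rate for monotone linear complementarity) *Suppose that $M(\xi)+M(\xi)^T$ is positive semidefinite for every $\xi$ and that (3.1) is solvable. Then every sequence generated by progressive hedging converges to a solution pair of (3.1) and satisfies (2.5) for some $\theta\in(0,1)$.*

*Proof* The orthant is polyhedral, and the mappings $F(\cdot,\xi)$ are affine and monotone, so Theorem 2 applies. □

The dependence of $\theta$ on the starting point cannot be avoided in an estimate that holds from the first iteration. Consider one scenario and one variable, with $M=0$ and $b=1$. Then $\mathcal M=\{0\}$, the only solution is $\bar x=0$, and the iteration is $x^{\nu+1}=\max\{x^\nu-1/r,\,0\}$. For $x^1>1/r$, inequality (2.5) forces $\theta\ge(1-1/(rx^1))^2$, which approaches $1$ as $x^1\to\infty$.

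Error bounds do provide information that our proof does not, namely a factor valid near the solution set that is independent of the starting point and can be expressed through Hoffman constants [12]. Theorem 2 makes no such assertion, either here or in [3].
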